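# The Number of Projections Needed to Find a Non-negative Fixed Vector

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Several approaches to linear programming rest on one problem: given a perpendicular projection matrix $P$ of order $t$, find $z=Pz\ge 0$, $z\ne0$. Pyle [15] studied the iteration which starts from the vector of ones and alternately applies $P$ and replaces negative elements by zeros. He proved that it converges to a solution whenever there is one. He also found it slow, and took up the question of accelerating it. The same problem underlies the projection and rescaling methods of Chubanov [6] and of Peña and Soheili [14].

This paper determines, up to a constant factor, how much acceleration is possible for methods which have access to $P$ only through products $Px$. Three forms of the problem are treated.

| | Hypothesis | Required output | Order of the number of products |
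|---|---|---|---|
| I | $Pz=z$ for some $z\ge0$, $z\neq0$ | a unit $w\ge0$ within $\delta$ of the range of $P$ | $\delta^{-1}\log t$ |
| II | $\Vert Pw\Vert\ge\delta\Vert w\Vert$ for all $w\ge0$ | an exact $z=Pz\ge0$, $z\ne0$ | $\delta^{-1}\log t$ |
| III | none | a unit $w\ge0$ within $\delta$ of the range or of the null space | $\delta^{-1}$ |

The upper bounds are short consequences of Nesterov's acceleration [13]. The lower bounds (Theorem 5.3) are the main result. They hold for large $t$ and $t^{-1/2000}\le\delta\le c$, where $c>0$ is an absolute constant. They apply to every adaptive, randomized method, with exact arithmetic and unlimited computation between products.

Pyle's iteration needs on the order of $\delta^{-2}\log t$ products for Problem I in the worst case. Thus, in the stated range, one factor $\delta^{-1}$ can be saved and the logarithm cannot. The bound for Problem II also determines the number of matrix-vector products needed to solve a system of strict homogeneous inequalities in terms of Renegar's condition number [16] (Theorem 5.4).

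The closest earlier lower bounds concern problems without sign restrictions. Linear equations were treated by Nemirovsky [12] and, for randomized methods, by Dereziński, Epperly and Meyer [7]. A logarithm of the dimension was shown to be necessary for leading eigenvectors by Simchowitz, El Alaoui and Recht [18], and for low-rank approximation by Bakshi and Narayanan [2], using a reduction of Chewi et al. [5]. These arguments hide the solution by a rotation, which does not preserve the non-negative orthant. Kornowski and Shamir [10] give deterministic lower bounds for linear separability as powers of the margin. Celentano, Montanari and Wu [4] treat hidden vectors with non-Gaussian elements, for methods which act coordinatewise for a bounded number of steps. For Problems I and II, no lower bound growing with $t$ at fixed $\delta$ appears to have been known.

Two ideas are borrowed. One is a chain of vectors of which each query uncovers one link [12], [19]. The other is the use of a truncated likelihood ratio [18]. The new ingredients are a chain whose links add up to a positive vector, and Theorem 4.1, which shows that such links stay hidden although their distribution is far from rotation invariant.

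**2. Notation, definitions and preliminary theorems.** The inner product is written $(x,y)$ and the Euclidean length $\|x\|$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $(\cdot,\cdot)$ the trace inner product. The vector of ones is $\mathbf 1$. The positive and negative parts of $x$ are $x_+,x_-\ge0$, so that $x=x_+-x_-$. The perpendicular projection on a subspace $E$ is $\Pi_E$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

**Definition 2.1:** A *method* is given $t$ and $\delta$. It chooses query vectors $x$ one at a time, receives the exact answers $Px$, and finally outputs a vector. Each choice is a Borel function of the earlier answers and of a random seed. Its *cost* is the largest number of queries it may make. It *solves* Problem I, II or III if, for every $P$ satisfying the hypothesis in the table, its output has the required property with probability at least $1/2$.

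The hypothesis of Problem II says that the range of $P$ meets the interior of the orthant, with Grassmann condition number [1] at most $1/\delta$.

**Definition 2.2:** Let a deterministic method query the projection $P$ on a subspace $L$ of a Euclidean space $H$. The span $K$ of the queries and answers so far is invariant under $P$, and $P$ is known on $K$. A query lying in $K$ may be disregarded, and any other may be replaced by its normalized component orthogonal to $K$. Let $x_1,\dots,x_k$ be these *reduced queries*, and put

$$s_i=\|Px_i\|^2,\quad z_i=\frac{Px_i}{\sqrt{s_i}},\quad y_i=\frac{x_i-Px_i}{\sqrt{1-s_i}},\quad g_i=\sqrt{1-s_i}\,z_i-\sqrt{s_i}\,y_i .$$

These data form the *record* $T$. The matrices with columns $z_i$, $y_i$, $g_i$ are $Z$, $Y$, $G$.

Wherever this definition is used, $0<s_i<1$ almost surely. Both $\{z_i,y_i\}$ and $\{x_i,g_i\}$ are then orthonormal bases of $K$.

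The following three theorems are known.

**Theorem 2.1** ([13], in the form of [3, Theorem 4.4]): There are explicit numbers $\mu_i\ge0$ with the following property. Let $f$ be convex, with 1-Lipschitz gradient and a minimizer $x^*$. Put $x_{-1}=x_0$ and

$$\tilde x_i=x_{i-1}+\mu_i(x_{i-1}-x_{i-2}),\qquad x_i=\tilde x_i-\nabla f(\tilde x_i).$$

Then $f(x_k)-f(x^*)\le2\|x_0-x^*\|^2/(k+1)^2$.

**Theorem 2.2** (Blaschke–Petkantschin): Let $\dim H=n$ and $m\le\rho\le n$. Regard $D\in H^m$ as a matrix with $m$ columns. For measurable $\Psi\ge0$,

$$\int_{H^m}\mathbb E_{L\supset D}\,\Psi(D,L)\,dD=b(n,\rho)\;\mathbb E_L\int_{L^m}\Psi(D,L)\det(D^TD)^{(n-\rho)/2}\,dD .$$

On the right, $L$ is uniform among the $\rho$-dimensional subspaces. On the left it is uniform among those containing the columns of $D$. The constant is $b(n,\rho)=\prod_{i=0}^{m-1}\omega_{n-i}/\omega_{\rho-i}$, where $\omega_d$ is the area of the unit sphere in $\mathbb R^d$.

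This is [17, Theorem 7.2.1], applied once in $H$ and once in $L$.

**Theorem 2.3** ([9], [8]): Let $\Gamma$ have $t$ rows, at least $10^{-5}t$ columns, and independent standard normal elements. With probability tending to 1 as $t\to\infty$, every $y$ with $\Gamma^Ty=0$ satisfies $\|y\|_1\ge c\sqrt t\,\|y\|$.

Two further standard facts are included with their proofs.

**Theorem 2.4:** In Definition 2.2 let $\dim H=n$, let $L$ be uniform of dimension $\rho$, and let there be fewer than $\min(\rho,n-\rho)$ queries.

(a) Given the earlier answers, $s_i$ has the beta distribution with parameters $(\rho-i+1)/2$ and $(n-\rho-i+1)/2$. The vector $g_i$ is uniform on the unit sphere orthogonal to $x_1,g_1,\dots,g_{i-1},x_i$ in $H$.

(b) Given $T$, the space $L$ is the sum of the span of $Z$ and a uniform $(\rho-k)$-dimensional subspace of $H\cap K^\perp$.

*Proof:* Rotating $L$ by an orthogonal map which fixes $K$ pointwise does not change the record. The conditional law of $L$ is therefore invariant under these maps, which gives (b). Apply (b) after $i-1$ reduced queries. Then $s_i$ is the squared length of the projection of a unit vector on a uniform subspace. Invariance under the maps which also fix $x_i$ gives the law of $g_i$. ∎

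**Theorem 2.5:** Let $\Gamma$ be an $n$ by $r$ standard normal matrix with $t/2\le n\le t$ and $r\le10^{-4}t$. With probability tending to 1, $\|\Gamma\|\le2\sqrt n$ and $\|(\Gamma b)_-\|\ge\frac14\sqrt t\,\|b\|$ for all $b$.

*Proof:* The first bound is the usual estimate for the largest singular value. For a fixed unit $b$, Gaussian concentration gives $\|(\Gamma b)_-\|\ge0.6\sqrt n$ except with probability $e^{-n/200}$. Apply this to a $0.1$-net of the sphere with at most $21^r$ points. The first bound then gives $\|(\Gamma b)_-\|\ge0.4\sqrt n$ for every unit $b$. ∎

**3. An accelerated intersection projection method.** Let $0<\delta<1$. Pyle's iteration is $w^{(0)}=\mathbf 1$, $w^{(k+1)}=(Pw^{(k)})_+$. If $\xi=P\xi\ge0$ has length 1, then $(w^{(k)},\xi)$ does not decrease, as he observed. Hence $\|w^{(k)}\|\ge(\mathbf 1,\xi)\ge1$. On the other hand, whenever $\|w^{(k)}-Pw^{(k)}\|>\delta\|w^{(k)}\|$, the next step multiplies the squared length by at most $1-\delta^2$. Since $\|w^{(0)}\|^2=t$, this proves:

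**Theorem 3.1:** Under the hypothesis of Problem I, $w^{(k)}/\|w^{(k)}\|$ is a solution for some $k\le\delta^{-2}\log t$.

The example in Section 6 shows that this order is attained.

Now apply Theorem 2.1 to $f(x)=\frac12\|x_-\|^2$ on the range of $P$, with $x^*=0$ and $x_0=x=Py$, where $y\ge0$. A step takes the form $x_i=P(\tilde x_i)_+$ and costs one product. Moreover

$$x_i-x_{i-1}=Pu_i,\qquad\text{where } u_i=(\tilde x_i)_-+\mu_iu_{i-1}\ge0,\quad u_0=0 .$$

Call $k=\lceil4/\delta\rceil$ such steps a *round*. A round produces $y'=y+\sum u_i\ge y$ and $x'=Py'$, with $\|x'_-\|\le2\|x\|/(k+1)$. There are two possibilities:

(i) $\|Py'\|\le\frac12\|Py\|$.

(ii) $\|x'_-\|<\delta\|x'\|$. The unit vector $w=x'_+/\|x'_+\|$ is then at distance $\|x'_-\|/\|x'\|$ from the line through $x'$, so $\|w-Pw\|<\delta$.

Rounds may be repeated in the manner of the usual restart schemes [11].

**Theorem 3.2:** Problems I and II can be solved deterministically with $1+\lceil4/\delta\rceil(1+\lfloor\frac12\log_2t\rfloor)$ products, and Problem III with at most $17/\delta$ products.

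*Proof:* For Problem I start from $y=\mathbf 1$. Since $y\ge\mathbf 1$ throughout, $\|Py\|\ge(y,\xi)\ge1$. So (i) can occur at most $\frac12\log_2t$ times before (ii) occurs.

For Problem II do the same with $I-P$ in place of $P$. The hypothesis excludes (ii). After $1+\lfloor\frac12\log_2t\rfloor$ rounds, $\|y-Py\|<1$ and $y\ge\mathbf 1$, so $Py>0$.

For Problem III, suppose a unit $y\ge0$ is known with $\|P'y\|\le2^{-j}$, where $P'$ is $P$ or $I-P$. Any unit $y\ge0$ serves for $j=0$. Perform one round for $P'$ with tolerance $2^{-j-1}$, at a cost of $1+2^{j+3}$ products. In case (i) continue with $y'/\|y'\|$ and $P'$, noting that $\|y'\|\ge1$. In case (ii) continue with $w$ and $I-P'$. In either case $j$ increases by one. Summing the costs over $j<\lceil\log_2(1/\delta)\rceil$ gives the bound. ∎

**4. Vectors hidden in a random subspace.** In this section and the next, $t$ is large and

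$$h=t^{1/100},\qquad r=\lfloor10^{-4}t\rfloor,\qquad\beta=r/t .$$

Fix a subspace $H\subset\mathbb R^t$ of codimension $j\le h$, and $u\in H$ with $\|u\|\le2\sqrt t$. Let $\Xi=B+NJ$ be a random $t$ by $m$ matrix, $m\le h$, with the following properties:

- The rows of $B$ are independent and identically distributed, with mean zero and length at most $h$.
- $N$ is standard normal and independent of $B$, and $J$ is a fixed square matrix with $\|J^{-1}\|\le t^2$.
- Each row of $\Xi$ has covariance $I$.

With $e_i$ the coordinate vectors of $\mathbb R^m$, put

$$D=ue_1^T+\Pi_H\Xi,\qquad S=I+t^{-1}\|u\|^2e_1e_1^T .$$

Given $D$, let $L$ be uniform among the $(r-j)$-dimensional subspaces of $H$ containing the columns of $D$. A deterministic method, which may know $H$ and $u$, makes at most $h$ queries in $H$ to $\Pi_L$ and then names one more vector of $H$. Let $K$ be the span of the queries and answers, and let $F$ be the span of $K$ and the named vector.

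**Theorem 4.1:** Except with probability $e^{-h^3}$, the conditions

$$\|D^TD-tS\|\le t^{2/3},\qquad\|\Pi_KD\|_F\le h^5\tag{4.1}$$

imply

$$\|\Pi_F\Xi e_1\|\le h^7,\qquad\|\Pi_F\Xi e_i\|\le Ch^4\quad(i\ge2).\tag{4.2}$$

For the columns after the first, the conclusion is stronger than the hypothesis. This will keep errors from accumulating when the theorem is used repeatedly.

*Proof:* Let the columns of $X$ be the reduced queries and, unless the named vector lies in $K$, its normalized component orthogonal to $K$. The columns of $X$ and $G$ form an orthonormal basis of $F$. Call the record *regular* if, for all $i$,

$$|s_i-\beta|\le t^{-1/3},\qquad\|g_i\|_\infty\le t^{-1/3},\qquad|(g_i,u)|\le h^6 .$$

Suppose that (4.1) holds, that the record is regular, and that

$$\|X^T(D-ue_1^T)\|_F\le h^4 .\tag{4.3}$$

Then $\|\Pi_F\Xi e_1\|\le h^4+h^5+h^{13/2}\le h^7$. Every column $d$ of $D$ lies in $L$, so $(y_i,d)=0$ and $(z_i,d)=(x_i,d)/\sqrt{s_i}$. This gives the rest of (4.2).

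It therefore suffices to bound the probability of the set $\mathcal E$ of pairs $(T,D)$ for which (4.1) holds, but $T$ is irregular or (4.3) fails. The letter $Q$ will stand for any factor of size $\exp(O(h^2\log t))$.

*(a) Change of measure.* Put $n=t-j$ and $\rho=r-j$, and let $f$ be the density of $D$ on $H^m$. By Theorem 2.2,

$$\Pr(\mathcal E)=b(n,\rho)\,\mathbb E_0\int_{L^m}1_{\mathcal E}(T,D)\,f(D)\det(D^TD)^{(t-r)/2}\,dD,$$

where under $\mathbb E_0$ the space $L$ is uniform and $T$ is its record.

Condition on $T$ and use Theorem 2.4(b). Write $D=ZA+D'$, with the columns of $D'$ in the remaining uniform subspace. Apply Theorem 2.2 in the reverse direction to $D'$, in the space $H\cap K^\perp$. Since $D'^TD'=D^TD-D^TZZ^TD$, the result is

$$\Pr(\mathcal E)=\mathbb E_0\left[\frac{b(n,\rho)}{b(n-2k,\rho-k)}\int_{Y^TD=0}1_{\mathcal E}(T,D)\,f(D)\,\Lambda(D)\,dD\right],$$

$$\Lambda(D)=\det(D^TD)^{k/2}\,\det\!\big(I-Z^TD(D^TD)^{-1}D^TZ\big)^{-(t-r-k)/2}.$$

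Consecutive $\omega_d$ differ by a factor of at most $t$, so the quotient of constants is at most $t^{3km}\le Q$.

*(b) Removal of the constraint $Y^TD=0$.* Fix $T$, let $D$ have its original law independently of $T$, and put $D^\circ=(I-YY^T)D$. Given $B$, the matrix $Y^TD$ is independent of $D^\circ$. It has a normal density $p$ with covariance at least $t^{-4}I$, so that, whatever its mean,

$$p(V)+p(-V)\ge2p(0)\exp(-t^4\|V\|_F^2/2).$$

Integration over the matrices $V$ with elements in $[-t^{-3},t^{-3}]$ gives $p(0)\le Q\Pr(\|Y^TD\|_F\le t^{-2}\mid B)$. Therefore

$$\Pr(\mathcal E)\le Q\;\mathbb E_0\,\mathbb E_\Xi\big[\Lambda(D^\circ)\,1_{\mathcal E'}\big],\tag{4.4}$$

where $\mathcal E'$ is the event that $(T,D^\circ)\in\mathcal E$ and $\|Y^TD\|_F\le t^{-2}$. In (4.4) the record and $\Xi$ are independent.

*(c) The size of $\Lambda$.* On $\mathcal E'$, the matrix $D^{\circ T}D^\circ$ lies between $(1-t^{-1/3})tS$ and $6tI$. Also $Z^TD^\circ=Z^TD$ has Frobenius norm at most $h^5$. For a positive semidefinite $M$ of trace $\sigma\le\frac12$ one has $-\log\det(I-M)\le\sigma+\sigma^2$. It follows that

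$$\Lambda(D^\circ)\le Q\exp\big(\tfrac12(1-\beta)\|Z^TDS^{-1/2}\|_F^2\big)\le Q\,e^{h^{10}}.\tag{4.5}$$

By Theorem 2.4(a), under $\mathbb E_0$ each $s_i$ has conditional mean $\beta+O(h/t)$. Both $s_i$ and the inner product of $g_i$ with a fixed unit vector deviate from their conditional means by more than $\tau$ with probability at most $2e^{-ct\tau^2}$. So the record is irregular with probability at most $e^{-ch^{12}}$. By (4.5), irregular records contribute at most $e^{-h^{11}}$ to (4.4).

Now let $T$ be regular. Since $g_i^TD=\sqrt{1-s_i}\,z_i^TD-\sqrt{s_i}\,y_i^TD$, on $\mathcal E'$ one has

$$(1-\beta)\|Z^TDS^{-1/2}\|_F^2\le\|G^TDS^{-1/2}\|_F^2+1 .$$

Let $\hat u=u/\|u\|$, or $\hat u=0$ if $u=0$. If $u\ne0$, apply to the first column the inequality $(a+b)^2/(1+\kappa)\le a^2+b^2/\kappa$, with $\kappa=\|u\|^2/t$. In either case,

$$\Lambda(D^\circ)\le Q\exp\big(\tfrac12\|G^T\Xi\|_F^2\big)\exp\big(\tfrac t2\|G^T\hat u\|^2\big).\tag{4.6}$$

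Two more facts hold on $\mathcal E'$. First, $\|G^T\Xi\|_F\le h^5+1+h^{13/2}\le h^7/2$. Second, (4.3) fails for $D^\circ$, and $X^T\Xi$ has at most $2h^2$ elements, so one of them has absolute value at least $h^3/2$.

*(d) An exponential moment.* Let $\psi(\theta)=\log\mathbb Ee^{(\theta,\zeta)}$ for a row $\zeta$ of $\Xi$. Its gradient at 0 is 0 and its Hessian at 0 is $I$. The normal part of $\zeta$ contributes a quadratic to $\psi$. The second and third derivatives of the remaining part are central moments of a distribution on the ball of radius $h$. Hence the Hessian of $\psi$ is everywhere at most $2h^2I$, and the third derivative has norm at most $8h^3$. Taylor expansion about $\theta$, and then about 0, yields

$$\psi(\theta+\theta')\le\tfrac12\|\theta\|^2+(\theta,\theta')+h^2\|\theta'\|^2+4h^3\|\theta\|^2(\|\theta\|+\|\theta'\|).\tag{4.7}$$

Let $\Theta$ range over the integer $k$ by $m$ matrices with $\|\Theta\|_F\le h^7$. Let $\Theta'$ range over the matrices of the shape of $X^T\Xi$ with one element $\pm h/4$ and the others zero. There are at most $Q$ pairs. Taking $\Theta$ nearest to $G^T\Xi$ and using the two facts at the end of (c) gives

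$$1_{\mathcal E'}\exp\big(\tfrac12\|G^T\Xi\|_F^2\big)\le Q\sum_{\Theta,\Theta'}\exp\Big((G\Theta+X\Theta',\Xi)-\tfrac12\|\Theta\|_F^2-\tfrac18h^4\Big).$$

Apply (4.7) to the rows $\theta_i$ of $G\Theta$ and $\theta_i'$ of $X\Theta'$, and sum over $i$. The terms $(\theta_i,\theta'_i)$ sum to zero, because $G^TX=0$. By regularity, $\|\theta_i\|\le h^{15/2}t^{-1/3}$. The last terms of (4.7) therefore sum to at most $8h^{49/2}t^{-1/3}\le1$. Thus

$$\log\mathbb E_\Xi\exp\,(G\Theta+X\Theta',\Xi)\le\tfrac12\|\Theta\|_F^2+\tfrac1{16}h^4+1,$$

and consequently

$$\mathbb E_\Xi\big[1_{\mathcal E'}\exp(\tfrac12\|G^T\Xi\|_F^2)\big]\le Qe^{-h^4/16}.\tag{4.8}$$

*(e) Conclusion.* Under $\mathbb E_0$, each $g_i$ is conditionally uniform on the unit sphere of a space of dimension $d\ge t-3h$. A coordinate $\tau\in[-1,1]$ of such a vector has density at most $\sqrt t\,e^{-(d-3)\tau^2/2}$. So the conditional mean of $\exp(\frac t2(g_i,\hat u)^2)$ is at most $2\sqrt t\,e^{3h}$. Hence $\mathbb E_0\exp(\frac t2\|G^T\hat u\|^2)\le Q$. With (4.4), (4.6) and (4.8), this gives

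$$\Pr(\mathcal E)\le e^{-h^{11}}+Qe^{-h^4/16}\le e^{-h^3}.\qquad∎$$

**5. A chain of fixed vectors and the lower bounds.** Let the integer $\ell$ and the number $\lambda$ satisfy

$$3\le\ell\le h^{1/10},\qquad1\le\lambda\le2,\qquad\lambda^\ell\le h^{1/10}.\tag{5.1}$$

Put $\nu=\sum_{i=1}^{\ell+1}\lambda^{-i}$ and $\varepsilon=c_0/\sqrt\nu$. The absolute constant $c_0\le\frac12$ is fixed in the proof of Theorem 5.2. For large $t$, $h^{-1/4}\le\varepsilon\le1$. The phrase *with high probability* will mean with probability tending to 1 as $t\to\infty$, uniformly in $\ell$, $\lambda$ and the method.

**Definition 5.1:** Let $\phi_j,\gamma_j$ $(j=1,\dots,\ell+1)$ be vectors in $\mathbb R^t$, and let $\Gamma$ be a $t$ by $(r-\ell-1)$ matrix, all elements being independent. The elements of $\gamma_j$ and $\Gamma$ are standard normal. Each element of $\phi_j$ equals $\sqrt{h-1}$ with probability $1/h$ and $-1/\sqrt{h-1}$ otherwise, and so has mean 0 and variance 1. Put

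$$p_0=\varepsilon\mathbf 1,\qquad p_j=\frac{\phi_j+\gamma_j}{\sqrt2},\qquad q_j=\frac{\phi_j-\gamma_j}{\sqrt2}\qquad(1\le j\le\ell).$$

For the *open* chain put $q_{\ell+1}=(\phi_{\ell+1}-\gamma_{\ell+1})/\sqrt2$. For the *closed* chain put $q_{\ell+1}=\gamma_{\ell+1}/t$. In both cases let

$$v_j=p_j+\lambda q_{j+1}\qquad(0\le j\le\ell).$$

Let $L$ be spanned by $v_0,\dots,v_\ell$ and the columns of $\Gamma$, and let $P=\Pi_L$.

The normal vectors cancel along the chain. For $k\le\ell$,

$$\sum_{j=0}^k\lambda^jv_j=\xi_k+\lambda^{k+1}q_{k+1},\qquad\xi_k=\varepsilon\mathbf 1+\sqrt2\sum_{j=1}^k\lambda^j\phi_j\ \ge\ \frac\varepsilon2\mathbf 1 .\tag{5.2}$$

The inequality holds because $\sqrt2\,\ell\lambda^\ell/\sqrt{h-1}\le2h^{-3/10}\le\varepsilon/2$. This requirement limits the length of the chain to the order $\log t/\log\lambda$, and is the source of the logarithm in the lower bound.

Let $\mathcal G$ be the event that every inner product among the vectors $\mathbf 1,\phi_j,\gamma_j$ is within $h\sqrt t$ of its mean. Each has variance $O(ht)$, so by Chebyshev's inequality $\mathcal G$ fails with probability $O(\ell^2/h)$. On $\mathcal G$, the $v_j$ have squared lengths between $t/2$ and $6t$, and mutual inner products $O(h\sqrt t)$.

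**Theorem 5.1:** For either chain, let a deterministic method make $\ell-1$ queries to $P$, and let $K$ be the span of the queries and answers. With high probability,

$$\|\Pi_Kq_\ell\|\le2h^7\qquad\text{and}\qquad\|\Pi_Kv_\ell\|\le2h^7 .$$

*Proof:* Append an arbitrary $\ell$-th query. Let $K_k$ be the span of the first $k$ queries and answers. Put

$$W_k=\operatorname{span}(v_0,\dots,v_{k-1}),\qquad E_k=K_k+W_k,$$

and let $E_k^+$ be the span of $E_k$ and query $k+1$. It will be shown by induction that, on $\mathcal G$ and outside exceptional events of probability at most $2e^{-h^3}$ at each step,

$$\|\Pi_{E_k}v_j\|\le h^{9/2}\qquad(k\le j\le\ell).\tag{5.3}$$

For $k=0$ there is nothing to prove. Let (5.3) hold for some $k\le\ell-1$.

*Adding the query.* Condition on the $\phi_j,\gamma_j$ with $j\le k$, which determine $W_k$ and $p_k$. Apply Theorem 4.1 to $L\cap H$ with

$$H=W_k^\perp,\qquad u=\Pi_Hp_k/\lambda,\qquad\Xi=[\,q_{k+1},\ v_{k+1}/\sigma_{k+1},\ \dots,\ v_\ell/\sigma_\ell\,],$$

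where $\sigma_j^2\in[1,5]$ is the variance of an element of $v_j$. The assumptions are verified as follows.

- The columns of $D$ are multiples of $\Pi_Hv_k,\dots,\Pi_Hv_\ell$, and $L\cap H$ is uniform among the $(r-k)$-dimensional subspaces of $H$ containing them. Since $P=\Pi_{W_k}+\Pi_{L\cap H}$, a query to $P$ amounts to a query in $H$ to $\Pi_{L\cap H}$.
- The rows of $\Xi$ have covariance $I$, because corresponding elements of $p_j$ and $q_j$ are uncorrelated. The part of a row coming from the $\phi_j$ has length at most $3\sqrt{h(\ell+1)}\le h$.
- The matrix $J$ is bidiagonal. Solving successively for $\gamma_{k+1},\dots,\gamma_{\ell+1}$, and using $\lambda\ge1$, shows that $J^{-1}$ has elements $O(t)$. So $\|J^{-1}\|\le t^2$.
- On $\mathcal G$, $\|u\|\le2\sqrt t$. Each of $p_k,q_{k+1},v_k,\dots,v_\ell$ has inner products $O(h\sqrt t)$ with $v_0,\dots,v_{k-1}$, and hence a projection of length at most $h^2$ on $W_k$. It follows that $\|D^TD-tS\|=O(\ell h\sqrt t)\le t^{2/3}$. The second condition of (4.1) follows from (5.3).

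Since $E_k^+=W_k\oplus F$, the conclusion is

$$\|\Pi_{E_k^+}q_{k+1}\|\le2h^7,\qquad\|\Pi_{E_k^+}v_j\|\le Ch^4\quad(j>k).\tag{5.4}$$

For $k=\ell-1$ this proves the theorem. For smaller $k$, two more vectors must be added to reach $E_{k+1}$.

*Adding $v_k$.* Let $\bar v=v_k-\Pi_{E_k^+}v_k$. By (5.4), $(\bar v,q_{k+1})\ge t-O(h^7\sqrt t)$, so $\|\bar v\|\ge\sqrt t/2$. For $j>k$, (5.4) also gives $|(\bar v,v_j)|\le Ch^4\sqrt t$. Hence the projection of $v_j$ on $E_k^++\operatorname{span}(v_k)$ has length at most $Ch^4$.

*Adding the answer.* The space $U=K_k+W_{k+1}$ is invariant under $P$. If query $k+1$ lies in $U$, then $E_{k+1}=U$ and the step is complete. Otherwise let $x$ be the normalized component of the query orthogonal to $U$. Then

$$E_{k+1}=U\oplus\operatorname{span}(Px,\,x-Px).$$

For $j>k$, the preceding paragraph bounds both $\|\Pi_Uv_j\|$ and $|(x,v_j)|$ by $Ch^4$. As $v_j\in L$, its projection on the second summand has length $|(x,v_j)|/\|Px\|$. It remains to bound $\|Px\|$ from below.

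Let $W=W_{\ell+1}$, and write $x=x'+x''$ with $x'\in K_k+W$ and $x''\perp K_k+W$. Since $x'\perp U$, it is a combination of the vectors $v_j-\Pi_Uv_j$, and these lie in $L$. Thus $\|Px\|^2=\|x'\|^2+\|Px''\|^2$.

Given all the $\phi_j$ and $\gamma_j$, the space $L\cap W^\perp$ is uniform in $W^\perp$, and $x''$ is zero or a multiple of the next reduced query for this space. By Theorem 2.4(a), $\|Px''\|^2\ge\frac\beta2\|x''\|^2$ except with probability $e^{-ct}$. So $\|Px\|^2\ge\beta/2$, and $\|\Pi_{E_{k+1}}v_j\|\le Ch^4\le h^{9/2}$ for $j>k$. This is (5.3) for $k+1$. ∎

The next theorem shows that a nearly non-negative vector of $L$ or $L^\perp$ must have a substantial component along one of the two vectors just shown to be hidden.

**Theorem 5.2:** With high probability the following hold.

(a) For the closed chain, $L$ contains a strictly positive vector.

(b) Every $z\in L$ satisfies $\|z\|\le C\nu\big(\|z_-\|+|(z,v_\ell)|/\sqrt t\big)$. For the open chain the last term may be omitted.

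(c) Every $y\in L^\perp$ satisfies $\|y\|\le C\ell\lambda^\ell\big(\|y_-\|+|(y,q_\ell)|/\sqrt t\big)$.

*Proof:* Assume $\mathcal G$ and $\|\Gamma\|\le2\sqrt t$.

(a) Take $k=\ell$ in (5.2). The vector $\lambda^{\ell+1}\gamma_{\ell+1}/t$ has length less than $\varepsilon/2$.

(b) Write $z=\sum_{j=0}^\ell a_jv_j+\Gamma a'$. Put $a_{\ell+1}=0$ and $d_j=a_j-\lambda a_{j-1}$ for $1\le j\le\ell+1$. Then $a_j=-\sum_{i>j}\lambda^{j-i}d_i$. The inequalities of Young and of Cauchy–Schwarz give

$$\|a\|\le\nu\|d\|,\qquad|a_0|\le\sqrt\nu\,\|d\|.\tag{5.5}$$

The coefficient of $\gamma_j$ in $z$ is $d_j/\sqrt2$ for $j\le\ell$. For the open chain this is also true for $j=\ell+1$.

With high probability there are at least $t/2$ rows in which all the $\phi_j$ are negative. On these rows, $z$ is a combination of the $r$ normal columns $\gamma_1,\dots,\gamma_{\ell+1},\Gamma$, plus a constant of absolute value at most $\varepsilon|a_0|+C\sqrt{\ell/h}\,\|a\|$. The choice of rows is independent of the normal columns, so Theorem 2.5 applies. For the open chain it gives

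$$\|d\|+\|a'\|\le C\Big(\|z_-\|/\sqrt t+\varepsilon|a_0|+\sqrt{\ell/h}\,\|a\|\Big).\tag{5.6}$$

For the closed chain it gives the same bound with $d_{\ell+1}=-\lambda a_\ell$ left out of $d$. In that case, taking the inner product of $z$ with $v_\ell$ shows that

$$|a_\ell|\le C\Big(|(z,v_\ell)|/t+\|a'\|+h\sqrt{\ell/t}\,\|a\|\Big).$$

So (5.6) holds for the closed chain with $|(z,v_\ell)|/t$ added inside the parentheses.

The constant in (5.6) does not depend on $c_0$. By (5.5), $\varepsilon|a_0|\le c_0\|d\|$ and $\sqrt{\ell/h}\,\|a\|=o(1)\|d\|$. If $c_0$ is small enough, both terms are absorbed by the left side. Finally,

$$\|z\|\le C\sqrt t\,(\|a\|+\|a'\|)\le C\nu\sqrt t\,(\|d\|+\|a'\|),$$

which gives (b).

(c) By (5.2) with $k=\ell-1$,

$$-\lambda^\ell(y,q_\ell)=(y,\xi_{\ell-1})\ge\tfrac\varepsilon2\|y\|_1-2\|y_-\|\,\|\xi_{\ell-1}\| .$$

Here $\|y\|_1\ge c\sqrt t\,\|y\|$ by Theorem 2.3. Since $\|\xi_{\ell-1}\|\le C\lambda^\ell\sqrt{\ell t}$ and $1/\varepsilon\le C\sqrt\ell$, (c) follows. ∎

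For vectors in $K$, Theorem 5.1 allows the last terms in (b) and (c) to be absorbed, because $\ell\lambda^\ell h^7/\sqrt t\to0$. So there is an absolute constant $C_1\ge1$ such that, with high probability, after $\ell-1$ queries,

$$\|z\|\le C_1\nu\,\|z_-\|\quad\text{for all }z\in K\cap L,\tag{5.7}$$

$$\|y\|\le C_1\ell\lambda^\ell\,\|y_-\|\quad\text{for all }y\in K\cap L^\perp.\tag{5.8}$$

For the open chain, (5.7) holds for all $z\in L$. The main result now follows by choosing $\lambda$ and $\ell$.

**Theorem 5.3:** There are absolute constants $c>0$ and $t_0$ with the following property. Let $t\ge t_0$ and $t^{-1/2000}\le\delta\le c$. Then every method which solves Problem I, and every method which solves Problem II, has cost at least $c\,\delta^{-1}\log t$. Every method which solves Problem III has cost at least $c\,\delta^{-1}$. The bound for Problem I holds even if $P$ is known to have a strictly positive fixed vector.

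*Proof:* In each case a random instance will be given which satisfies the hypothesis with high probability, and on which every deterministic method of cost at most $\ell-2$ fails with high probability. Averaging over the seed then excludes randomized methods of that cost. The output may be submitted as one more query, so that it and its projection lie in $K$.

For Problems I and II take

$$\lambda=1+4C_1\delta,\qquad\ell=\left\lfloor\frac{\log t}{1000\log\lambda}\right\rfloor .$$

In the stated range of $\delta$, (5.1) holds and $\ell-2\ge c\,\delta^{-1}\log t$. Also $\nu\le1/(\lambda-1)$, so $C_1\nu\delta\le\frac14$.

*Problem I.* Use the closed chain, which has a strictly positive fixed vector by Theorem 5.2(a). If the output $w$ were a solution, $z=Pw$ would satisfy $\|z_-\|\le\|z-w\|\le\delta$ and $\|z\|\ge1-\delta$. But (5.7) gives $\|z\|\le\frac14$.

*Problem II.* Use the open chain, and give the method the matrix $I-P$. Queries to $I-P$ and to $P$ are equivalent. Since (5.7) now holds on all of $L$, the preceding argument shows that no unit $w\ge0$ is within $\delta$ of $L$. So $I-P$ satisfies the hypothesis. A solution would be a non-zero $y\in K\cap L^\perp$ with $y_-=0$, contrary to (5.8).

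*Problem III.* Use the open chain with $\lambda=1$ and $\ell=\lfloor1/(8C_1\delta)\rfloor$, so that $\nu=\ell+1$. If the output $w$ is within $\delta$ of $L$, then $z=Pw$ contradicts (5.7) as before. If it is within $\delta$ of $L^\perp$, then $y=w-Pw$ contradicts (5.8) in the same way. ∎

The result for Problem II extends to general systems of inequalities. Let $M$ be a matrix with $t$ rows and any number of columns, such that $\|M\|\le1$ and $\|M^Tw\|\ge\delta\|w\|$ for all $w\ge0$. Up to scaling, this says that the system $Mx>0$ is solvable and that its condition number in the sense of Renegar [16], for Euclidean norms, is at most $1/\delta$.

**Theorem 5.4:** For $t$ and $\delta$ as in Theorem 5.3, the worst-case number of products with $M$ and $M^T$ needed to solve $Mx>0$ is of the exact order $\delta^{-1}\log t$, with or without randomization.

*Proof:* For the lower bound, take for $M$ a projection satisfying the hypothesis of Problem II. A solution $x$ gives the positive fixed vector $Mx$ with one more product.

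For the upper bound, apply Theorem 2.1 to $f(x)=\frac12\|(\mathbf 1-Mx)_+\|^2$. Let $e=(\mathbf 1-Mx_0)_+$. By duality,

$$\min\{\|x\|:Mx\ge e\}=\max\{(w,e):w\ge0,\ \|M^Tw\|\le1\}\le\|e\|/\delta .$$

So $f$ has a zero within $\|e\|/\delta$ of $x_0$, and $\lceil4/\delta\rceil$ steps at least halve $\|e\|$. Starting from 0, after $1+\lfloor\frac12\log_2t\rfloor$ such rounds $\|e\|<1$, and then $Mx>0$. ∎

**6. Numerical example and remarks.** Let $\sigma=2\delta\le\frac12$ and $t\ge4$. Let $P$ project on the span of the first coordinate vector $e_1$ and the unit vector

$$v=(0,-\sigma,\tau,\dots,\tau)^T,\qquad\tau=\sqrt{(1-\sigma^2)/(t-2)} .$$

For $k\ge1$, Pyle's iteration gives $w^{(k)}=e_1+a_kv_+$, where

$$a_1=\sqrt{(1-\sigma^2)(t-2)}-\sigma,\qquad a_{k+1}=(1-\sigma^2)a_k .$$

Therefore

$$\frac{\|w^{(k)}-Pw^{(k)}\|^2}{\|w^{(k)}\|^2}=\frac{\sigma^2(1-\sigma^2)a_k^2}{1+(1-\sigma^2)a_k^2}.$$

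The starting vector has relative residual at least $\sigma$. The tolerance $\delta$ is thus first met when $3a_1^2(1-\sigma^2)^{2k-1}\le1$. For small $\delta$ and large $t$, this takes about $\frac18\delta^{-2}\log t$ steps.

With $t=10^6+2$ and $\delta=0.005$, the first such $k$ is 74,567. Theorem 3.2 guarantees a solution in at most 8,001 products for every admissible matrix of this order.

Remarks:

(1) The hard matrices of Section 5 belong to the general class covered by Pyle's convergence theorem [15, Theorem 4.2]. The matrices which he derives from linear programs have additional structure, and it removes the logarithm. Consider maximizing $(\bar c,x)$ subject to $Ax=b$, $x\ge0$. Let $a$ and $d$ be the unit vectors along $A^+b$ and $(I-A^+A)\bar c$, assumed non-zero as in [15]. Deleting the two auxiliary coordinates from the range of his matrix (3.8) leaves the range of

$$\hat P=\begin{bmatrix}I-A^+A&0\\0&A^+A\end{bmatrix}+\tfrac12\,(ff^T-f'f'^T),\qquad f=\begin{bmatrix}a\\-d\end{bmatrix},\quad f'=\begin{bmatrix}d\\-a\end{bmatrix}.$$

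Exchanging the two blocks of coordinates carries $\hat P$ into $I-\hat P$. A solution of Problem III therefore yields a solution $w$ of Problem I for $\hat P$, in at most $17/\delta$ products, whatever the size of the program. This bounds only the fixed point residual. Recovering $x$ requires division by $(f,w)$, which may be small.

(2) In the range of Theorem 5.3, the order $\delta^{-1}$ is best possible for the class of all projections of order $2t$ with this exchange symmetry. The matrix $\operatorname{diag}(P,I-P)$ belongs to the class, and a product with it costs two products with $P$. One of the two halves of any solution of Problem I for it solves, after normalization, Problem III for $P$.

(3) No attempt has been made to optimize the exponent $1/2000$. Some restriction of this kind is necessary, since $t$ products determine $P$. The exact order for smaller $\delta$ is not settled here. This includes the tolerances near $t^{-1/2}$ which are relevant to rescaling methods.
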